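# Axiomatizing common knowledge with history-consistent perfect recall in sub-S5 Epistemic Temporal Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halpern and Vardi showed that the logic of common knowledge, time and perfect recall has no recursive axiomatization for two or more S5 agents. We keep their original recall condition, history consistency, and weaken S5. For agents whose logic is K, KD, KT, K4, KD4, S4, K45 or KD45, we give a finite, sound and complete axiomatization with common knowledge and with future and past operators, over forests of possibly infinite protocols. For two or more agents these logics are undecidable, and the hypotheses are needed in the following sense. Validity becomes $\Pi^1_1$-complete if accessibility is symmetric. It also does so if history consistency is replaced by either of two conditions that are equivalent to it in S5. For Witzel's local condition, and hence in S5, common knowledge and next-step operators already suffice for this. On finite frames, validity is not recursively enumerable.

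## 1 Introduction

Agents who interact over time usually remember what they have seen, and much of their coordination rests on what is commonly known or believed. A logic of interaction should therefore contain time, memory and common knowledge. Halpern and Vardi [9] proved that this combination is $\Pi^1_1$-complete for two or more agents, so no effective proof system captures it. In the catalogue of axiomatizations in [7], perfect recall and common knowledge occur together only where common knowledge collapses to the knowledge of one agent.

These results assume S5. Witzel [18] examined perfect recall in Epistemic Temporal Logic (ETL, see [2]) without that assumption. He compared three conditions that agree in S5 and differ outside it:

- recall of epistemic experience, $\mathsf{PR_{ee}}$;
- history consistency, $\mathsf{PR_{hc}}$;
- a local form of history consistency, $\mathsf{PR^\ell_{hc}}$, definable with next-step operators.

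The second is the condition by which Halpern and Vardi first defined "no forgetting" (see the remark after Lemma 2.2 in [7]). A comment in the arXiv source file of [18] asks whether the formulations differ in complexity, and whether the Halpern–Vardi encoding can be avoided where they come apart.

We show that it can. Our main result, Theorem 4.1, is a finite axiomatization of common knowledge, time and $\mathsf{PR_{hc}}$ for eight logics, including S4 knowledge and KD45 belief. The table places it among our other results on the validity problem. It concerns two or more agents and forests that may be infinite.

| Condition | Agents | Next-step operators | With "until" | Also with past operators |
|---|---|---|---|---|
| $\mathsf{PR_{hc}}$ | K, KD, KT, K4, KD4, S4, K45, KD45 | in $\Sigma^0_1$ | $\Sigma^0_1$-complete | $\Sigma^0_1$-complete, finitely axiomatized |
| $\mathsf{PR_{hc}}$ | KB, KDB, KTB, KB4 | not determined | not determined | $\Pi^1_1$-complete |
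| $\mathsf{PR_{ee}}$ | K45, KD45 | in EXPTIME | in EXPTIME | $\Pi^1_1$-complete |
| $\mathsf{PR^\ell_{hc}}$ | any of the above | $\Pi^1_1$-complete | $\Pi^1_1$-complete | $\Pi^1_1$-complete |
| any of the three | S5 | $\Pi^1_1$-complete | $\Pi^1_1$-complete | $\Pi^1_1$-complete |

The last two entries for S5 are essentially the theorem of [9]. The first entry of that row strengthens it by removing all long-range temporal operators.

Our proofs draw on earlier ideas. Konev, Wolter and Zakharyaschev [11] and Gabelaia et al. [6] used well-quasi-orders for upper bounds, and faulty machines for lower bounds, in two-dimensional logics with expanding domains. Fernández-Duque [5] combined well-quasi-orders with formulas expressing simulation to axiomatize dynamic topological logic, and we follow the same general strategy. Van der Meyden [14] used chains of indistinguishable histories to show that *model checking* common knowledge is undecidable under asynchronous perfect recall. Our lower bounds carry that idea over to validity. Past-operator axioms for memory appear in [3, 16]. We know of no earlier axiomatization of the logics in the first row.

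Sections 2 and 3 fix the logic and the notions of recall. Section 4 presents the axioms and proves completeness for the six logics without negative introspection. Section 5 treats K45 and KD45. Section 6 establishes the rest of the table, and Section 7 concludes.

## 2 Epistemic temporal logic

We fix a finite nonempty set $E$ of **events** and agents $1,\dots,m$. A **protocol** is a nonempty prefix-closed subset of $E^*$. A **forest** is a disjoint union of protocols, and its nodes are **histories**. As in [9], and unlike in [18], nothing is required to be finite. We write $g\preceq h$ if $g$ is a prefix of $h$ in the same protocol, and $[g,h]$ for the segment between them.

A **frame** is a forest with an accessibility relation $\sim_i$ for each agent. The **information set** of $i$ at $h$ is $[h]_i=\{h'\mid h\sim_i h'\}$. A **basic class** of frames is obtained by requiring of all $\sim_i$ some of seriality (D), reflexivity (T), transitivity (4), Euclideanness (5) and symmetry (B). We use the customary names for these fifteen classes. **Introspective** means transitive and Euclidean.

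The language $\mathcal L$ has countably many atoms and the grammar
$$p\mid\top\mid\neg\varphi\mid\varphi\wedge\psi\mid K_i\varphi\mid C\varphi\mid\langle e\rangle\varphi\mid\varphi\,\mathsf U\,\psi\mid\mathsf Y\varphi\mid\varphi\,\mathsf S\,\psi .$$
Given a valuation, the modalities are evaluated at $h$ as follows.

- $K_i\varphi$: $\varphi$ holds throughout $[h]_i$.
- $C\varphi$: $\varphi$ holds at every history reachable in one or more steps of $\bigcup_i\sim_i$.
- $\langle e\rangle\varphi$: $he$ exists and satisfies $\varphi$.
- $\mathsf Y\varphi$: $h$ has an immediate predecessor, and it satisfies $\varphi$.
- $\varphi\,\mathsf U\,\psi$: some $h'\succeq h$ satisfies $\psi$, and all $g$ with $h\preceq g\prec h'$ satisfy $\varphi$.
- $\varphi\,\mathsf S\,\psi$: some $h'\preceq h$ satisfies $\psi$, and all $g$ with $h'\prec g\preceq h$ satisfy $\varphi$.

We put $\Diamond\varphi=\bigvee_e\langle e\rangle\varphi$, $\mathsf F\varphi=\top\,\mathsf U\,\varphi$ and $\mathsf P\varphi=\top\,\mathsf S\,\varphi$. The duals of $K_i,\langle e\rangle,\Diamond,\mathsf F,\mathsf P$ are $L_i,[e],\Box,\mathsf G,\mathsf H$. The fragment $\mathcal L_{\rm fut}$ omits $\mathsf Y$ and $\mathsf S$, and $\mathcal L_{\rm next}$ also omits $\mathsf U$.

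## 3 Perfect recall

### 3.1 Basic definitions

For nonempty words, $u\approx v$ means that they become equal when consecutive repetitions of letters are removed. The **epistemic experience** $\mathrm{EE}_i(h)$ is the word of the sets $[g]_i$ for $g\preceq h$.

**Definition 3.1** ([18]). A frame has one of the following properties if the condition holds for every agent $i$.

- $\mathsf{PR_{ee}}$: if $h\sim_i h'$, then $\mathrm{EE}_i(h)\approx\mathrm{EE}_i(h')$.
- $\mathsf{PR_{hc}}$: if $he\sim_i h'$, then $h\sim_i h''$ for some $h''\preceq h'$.
- $\mathsf{PR^\ell_{hc}}$: if $he\sim_i h'$, then $h\sim_i h'$, or $h'$ has an immediate predecessor $h''$ with $h\sim_i h''$ or $he\sim_i h''$.

On S5 frames the three are equivalent [18, Propositions 3.5 and 4.3]. The proofs are inductions on the lengths of histories and do not use finiteness of the frame.

### 3.2 Aligning histories

**Lemma 3.2.** Let $x\preceq h\sim_i h'$.

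(a) Under $\mathsf{PR_{hc}}$, there is a $\preceq$-preserving map $f$ from $[x,h]$ to the prefixes of $h'$ with $f(h)=h'$ and $g\sim_i f(g)$ for all $g$.

(b) Under $\mathsf{PR^\ell_{hc}}$, there are $x'\preceq h'$ and a sequence of $\sim_i$-related pairs from $(x,x')$ to $(h,h')$ in which each step advances one or both components by one event.

*Proof.* Start at $(h,h')$ and apply the respective condition until the first component is $x$. Each application reduces the sum of the two lengths. ∎

The map in (a) may skip parts of $h'$, whereas the sequence in (b) skips nothing. Our results rest on this difference.

Let $Q$ be a relation between letters. We write $u_0\dots u_k\le_Q v_0\dots v_l$ if there is a nondecreasing map $f$ on positions with $f(k)=l$ and $u_j\mathrel Q v_{f(j)}$ for all $j$. When $Q$ is equality, we write $u\le v$.

Thus $u\le v$ holds exactly when the last letters agree and, after repetitions are removed, $u$ is a scattered subword of $v$. In particular, $u\approx v$ if and only if $u\le v\le u$. Higman's lemma [10], which says that the subword order over a finite alphabet is a well-quasi-order, gives the following.

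**Fact 3.3.** Every set $X$ of nonempty words over a finite alphabet has a finite subset $X_0$ such that each $v\in X$ satisfies $u\le v$ for some $u\in X_0$.

## 4 Axiomatizing history consistency

### 4.1 The axioms

Let $\Lambda$ be one of K, KD, KT, K4, KD4, S4, K45 and KD45. The system $\mathrm{Ax}(\Lambda)$ contains propositional logic with modus ponens, distribution and necessitation for $K_i$, $[e]$ and $\neg\mathsf Y\neg$, and the axioms of $\Lambda$ for each $K_i$. It has the usual schemes and rules for time and common knowledge:

- (A1) $\langle e\rangle\varphi\to[e]\varphi$ and $\mathsf Y\varphi\to\neg\mathsf Y\neg\varphi$.
- (A2) $\varphi\to\Box\mathsf Y\varphi$ and $\mathsf Y\Box\varphi\to\varphi$.
- (A3) $\varphi\,\mathsf U\,\psi\leftrightarrow\psi\vee(\varphi\wedge\Diamond(\varphi\,\mathsf U\,\psi))$. From $\psi\vee(\varphi\wedge\Diamond\chi)\to\chi$ infer $\varphi\,\mathsf U\,\psi\to\chi$.
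- (A4) The same as (A3), with $\mathsf S$ and $\mathsf Y$ in place of $\mathsf U$ and $\Diamond$.
- (A5) $\mathsf P\neg\mathsf Y\top$.
- (A6) $C\varphi\leftrightarrow\bigwedge_iK_i(\varphi\wedge C\varphi)$. From $\chi\to\bigwedge_iK_i(\varphi\wedge\chi)$ infer $\chi\to C\varphi$.

Recall is expressed by the past form of the axiom $K_i\mathsf G\varphi\to\mathsf GK_i\varphi$ of Ladner and Reif [13]:

- (HC) $\mathsf PK_i\varphi\to K_i\mathsf P\varphi$.

For K45 and KD45 only, we add three schemes, related in spirit to the axiom KT3 of [7]:

- (I1) $K_i\mathsf H\big(\mathsf YK_i\varphi\wedge\neg K_i\varphi\to\mathsf Y(K_i\varphi\ \mathsf S\ \varphi)\big)$.
- (I2) $K_i\mathsf H\big(K_i\varphi\wedge\mathsf YK_i\psi\to K_i(K_i\varphi\ \mathsf S\ K_i\psi)\big)$.
- (I3) $K_i\mathsf H\big(K_i\varphi\wedge\neg\mathsf Y\top\to K_i\mathsf HK_i\varphi\big)$.

**Theorem 4.1.** Let $\Lambda$ be one of these eight logics, and let $m\ge1$. A formula of $\mathcal L$ is provable in $\mathrm{Ax}(\Lambda)$ if and only if it is valid on all $\Lambda$ frames with $\mathsf{PR_{hc}}$, finite or infinite.

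Soundness of (A1)–(A6) is standard, and soundness of (HC) follows from Lemma 3.2(a). We check (I1)–(I3) in Section 5.1.

We freely use some routine consequences of the axioms. Provable equivalents can be replaced, and $\mathsf F$ and $\mathsf P$ are normal S4 diamonds. The formula $\alpha\wedge\Diamond\beta$ is consistent exactly when $\mathsf Y\alpha\wedge\beta$ is. Likewise, $\alpha\wedge\mathsf F\beta$ is consistent exactly when $\mathsf P\alpha\wedge\beta$ is.

The letters $\Gamma,\Delta$ denote maximal consistent sets. We write $\Gamma R_i\Delta$ if $K_i\varphi\in\Gamma$ always implies $\varphi\in\Delta$.

### 4.2 Describing the past

This subsection applies to all eight logics.

A finite set $\Phi$ of formulas is **closed** if it contains $\mathsf Y\top$ and all $\langle e\rangle\top$, is closed under subformulas, and satisfies the following:

- with $\varphi\,\mathsf U\,\psi$ it contains all $\langle e\rangle(\varphi\,\mathsf U\,\psi)$;
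- with $\varphi\,\mathsf S\,\psi$ it contains $\mathsf Y(\varphi\,\mathsf S\,\psi)$;
- with $C\varphi$ it contains all $K_i(\varphi\wedge C\varphi)$.

Every finite set has a finite closure. Fix a closed $\Phi$. A **$\Phi$-type** is a consistent conjunction that chooses, for each member of $\Phi$, either it or its negation. We say that a type *contains* the formulas it provably implies. Each $\Gamma$ has exactly one type.

Write $a\to_eb$ if $a\wedge\langle e\rangle b$ is consistent, and $a\to b$ if this holds for some $e$. A **path** is a word $a_0\dots a_n$ of types such that $a_0$ contains $\neg\mathsf Y\top$ and $a_k\to a_{k+1}$ for $k<n$.

A **$\Phi$-tree** is a protocol with a labelling $\ell$ by types such that:

- the root label contains $\neg\mathsf Y\top$, and $\ell(x)\to_e\ell(xe)$ whenever $xe$ exists;
- $xe$ exists whenever $\ell(x)$ contains $\langle e\rangle\top$;
- if $\ell(x)$ contains $\varphi\,\mathsf U\,\psi\in\Phi$, then some $y\succeq x$ has $\psi$ in its label, and all $z$ with $x\preceq z\prec y$ have $\varphi$ in theirs.

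We write $w(x)$ for the path of labels from the root to $x$.

**Lemma 4.2.** For formulas in $\Phi$, the labels of a $\Phi$-tree obey the truth conditions of the Boolean and temporal connectives. The letters of a path obey those of the Boolean and past connectives.

*Proof.* Let $a\to_eb$. By (A1) and (A2), $a$ contains $\langle e\rangle\psi\in\Phi$ exactly when $b$ contains $\psi$, and $b$ contains $\mathsf Y\psi\in\Phi$ exactly when $a$ contains $\psi$. The condition for $\mathsf S$ follows from (A4) by induction along the path. For $\mathsf U$, one direction is part of the definition. The other follows from (A3) by induction on the distance to the witness. ∎

For a word of types, define
$$\pi_a=a,\qquad\pi_{ua}=a\wedge\mathsf P\pi_u .$$
We say that $\Gamma$ **realizes** $u$ if $\pi_u\in\Gamma$, and that $u$ is **consistent** if $\pi_u$ is. Nonempty prefixes of consistent words are consistent.

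The next lemma lets us use an arbitrary set of words, however it was defined, as the invariant in an induction rule.

**Lemma 4.3.** For every set $X$ of nonempty words of types, there is a formula $\pi_X$, a finite disjunction of formulas $\pi_u$ with $u\in X$, such that $\pi_X\in\Gamma$ if and only if $\Gamma$ realizes a member of $X$.

*Proof.* We show by induction on $u$ that $u\le v$ implies $\vdash\pi_v\to\pi_u$. The last letters agree, which settles the case of a single letter. If $u=u'a$, then $u'\le v'$ for some prefix $v'$ of $v$. So $\pi_v$ implies $\mathsf P\pi_{v'}$, and hence $\mathsf P\pi_{u'}$.

Now take the disjunction over the set $X_0$ of Fact 3.3. ∎

**Lemma 4.4.** If $\Gamma$ realizes a word $v$, then it realizes a path $w$ with $v\le w$. In particular, every $\Gamma$ realizes a path.

*Proof.* Let $X$ be a set of paths that is closed under extension to longer paths. Suppose $\mathsf Y\pi_X\in\Delta$, and let $b$ be the type of $\Delta$. Then $\mathsf Y\pi_w\in\Delta$ for some $w\in X$, so $wb$ is a path realized by $\Delta$. Hence $\vdash\mathsf Y\pi_X\to\pi_X$, and (A4) gives
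$$\vdash\mathsf P\pi_X\to\pi_X .$$

If $X$ is the set of all paths, then $\vdash\neg\mathsf Y\top\to\pi_X$, and so $\vdash\pi_X$ by (A5). This proves the lemma when $v$ is a single letter.

For $v=v'a$, let $X$ consist of the paths that have a prefix $w'$ with $v'\le w'$. By induction, $\vdash\pi_{v'}\to\pi_X$. So $\Gamma$ contains $\mathsf P\pi_X$ and therefore realizes some $w\in X$. This path ends in $a$, whence $v\le w$. ∎

**Lemma 4.5.** Every path $u$ is $w(x)$ for a node $x$ of some $\Phi$-tree. If $u$ is consistent, the tree can be chosen with all $w(y)$ consistent.

*Proof.* Let $w$ be a consistent path with last letter $a$. We first prove two extension properties.

(i) If $a$ contains $\langle e\rangle\top$, then $wb$ is consistent for some $b$ with $a\to_eb$. Indeed, $\pi_w\wedge\langle e\rangle b$ is consistent for some $b$, and then so is $b\wedge\mathsf Y\pi_w$.

(ii) Let $a$ contain $\varphi\,\mathsf U\,\psi\in\Phi$. Let $X$ be the set of consistent paths extending $w$, including $w$, in which all letters from this occurrence of $a$ onwards, except possibly the last, contain $\varphi$. Then some member of $X$ ends in a letter containing $\psi$.

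Suppose not, so that $\vdash\psi\to\neg\pi_X$. As in Lemma 4.4, we have $\vdash\mathsf Y(\pi_X\wedge\varphi)\to\pi_X$, and therefore $\vdash\varphi\wedge\Diamond\neg\pi_X\to\neg\pi_X$. By (A3), $\vdash\varphi\,\mathsf U\,\psi\to\neg\pi_X$. This contradicts the consistency of $w$.

Every type ends some consistent path, by Lemma 4.4. So (i) and (ii) also hold with all mention of consistent words removed.

Now start with one branch labelled $u$, and meet the requirements for a $\Phi$-tree one at a time, in an order that eventually treats each. Missing children are supplied by (i). To meet $\varphi\,\mathsf U\,\psi$ at a node, note that a label containing this formula but not $\psi$ contains $\varphi$ and some $\langle e\rangle(\varphi\,\mathsf U\,\psi)$. Follow such events through the current finite tree. We reach either $\psi$ or a missing child. In the second case, attach a finite branch using (i) and (ii). The union of all stages is the required tree. ∎

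**Lemma 4.6.** Let $Q$ relate the type of $\Gamma'$ to the type of $\Delta'$ whenever $\Gamma'R_i\Delta'$. If $\Gamma$ realizes a word $u$ and $\Gamma R_i\Delta$, then $\Delta$ realizes a path $v$ with $u\le_Qv$.

*Proof.* We have $\vdash a\to K_i\bigvee\{b\mid a\mathrel Qb\}$. Induction on $u$, using (HC), gives
$$\vdash\pi_u\to K_i\bigvee\{\pi_{u'}\mid |u'|=|u|\text{ and }u_k\mathrel Qu'_k\text{ for all }k\}.$$
So $\Delta$ realizes such a word $u'$, and Lemma 4.4 applies. ∎

**Lemma 4.7.** Let $\sqsubseteq_1,\dots,\sqsubseteq_m$ be relations such that, whenever $\Gamma$ realizes a path $u$ and $\Gamma R_i\Delta$, the set $\Delta$ realizes a path $v$ with $u\sqsubseteq_iv$. Let $C\psi\in\Phi$, and let $u$ be a consistent path whose last letter contains $\neg C\psi$. Then a nonempty chain of $\sqsubseteq$-steps through consistent paths leads from $u$ to a path whose last letter contains $\neg\psi$.

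*Proof.* Let $X$ be the set of consistent paths reachable from $u$ by such nonempty chains, and put $\chi=\pi_u\vee\pi_X$. By the hypothesis and Lemma 4.3, $\vdash\chi\to K_i\pi_X$ for every $i$. If all last letters of members of $X$ contained $\psi$, we would have $\vdash\chi\to\bigwedge_iK_i(\psi\wedge\chi)$. Then (A6) would give $\vdash\pi_u\to C\psi$, contradicting the consistency of $u$. ∎

### 4.3 Completeness without negative introspection

*Proof of Theorem 4.1 for K, KD, KT, K4, KD4 and S4.* Let $\Phi$ be the closure of a consistent formula $\varphi_0$. Put $a\mathrel{Q_i}b$ if, for every $K_i\psi\in\Phi$ contained in $a$, the type $b$ contains $\psi$ and, when $\Lambda$ includes 4, also $K_i\psi$. This relation satisfies the hypothesis of Lemma 4.6.

For each consistent path, take a tree from Lemma 4.5 in which all $w(y)$ are consistent. Form the disjoint union of these trees, read the valuation off the labels, and define
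$$x\sim_iy\quad\text{if and only if}\quad w(x)\le_{Q_i}w(y).$$

If $f$ witnesses $xe\sim_iy$, then its restriction witnesses $x\sim_iy'$ for a prefix $y'$ of $y$. So the frame has $\mathsf{PR_{hc}}$. Under T or 4, the relation $Q_i$ is reflexive or transitive respectively, and $\sim_i$ inherits this. Under D, Lemma 4.6 gives seriality.

We show by induction that a formula of $\Phi$ holds at $x$ exactly when $\ell(x)$ contains it. Lemma 4.2 covers the Boolean and temporal cases.

If $\ell(x)$ contains $K_i\psi$, then all accessible labels contain $\psi$. If it contains $\neg K_i\psi$, choose $\Gamma$ realizing $w(x)$ and $\Delta$ with $\Gamma R_i\Delta$ and $\neg\psi\in\Delta$. Lemma 4.6 then supplies an accessible node whose label contains $\neg\psi$.

If $\ell(x)$ contains $C\psi$, then by (A6) both $\psi$ and $C\psi$ pass along every $\sim_i$. If it contains $\neg C\psi$, apply Lemma 4.7 to the relations $\le_{Q_i}$.

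Finally, by Lemma 4.4, some label contains $\varphi_0$. ∎

## 5 Introspective settings

The model just constructed is generally not Euclidean, because a node sees every history into which its past embeds. An introspective agent must instead have an information set whose members share one experience. That set must also fit all continuations of the current history at once. We will therefore embed whole trees as well as words.

### 5.1 Soundness

**Lemma 5.1.** (I1)–(I3) are valid on introspective frames with $\mathsf{PR_{hc}}$.

*Proof.* Fix an agent and drop the index. Call the nonempty information sets *cells*. Each member $y$ of a cell $Z$ has $[y]=Z$.

Write $Z\trianglelefteq Z'$ if every member of $Z'$ has a prefix in $Z$. This relation is reflexive and transitive. It is also antisymmetric: if $Z\trianglelefteq Z'\trianglelefteq Z$, then a shortest member of $Z\cup Z'$ lies in both cells. By Lemma 3.2(a), if $g\preceq h$ and $[h]$ is a cell, then $[g]$ is a cell and $[g]\trianglelefteq[h]$.

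Let $y$ belong to a cell. The information sets along $y$ are then nondecreasing, and every $Z\trianglelefteq[y]$ contains a prefix of $y$. So the prefixes of $y$ fall into consecutive blocks of constant information set. There is exactly one block for each $Z\trianglelefteq[y]$, in the order $\trianglelefteq$, and the block for $Z$ contains a member of $Z$.

We must check the three implications at an arbitrary $x\preceq y$. Write $x^-$ for its predecessor.

Under the antecedent of (I1), $x^-$ ends a block on which $K\varphi$ holds. That block contains a member of $[x^-]$, which satisfies $\varphi$.

For (I2), let $z\in[x]$. If $[x^-]=[x]$, then $z$ satisfies $K\psi$. Otherwise $[x^-]$ is the greatest cell strictly below $[x]$, so the last two blocks of $z$ are those for $[x^-]$ and $[x]$. In both cases $z$ satisfies $K\varphi\ \mathsf S\ K\psi$.

For (I3), $x$ is a root, so $[x]$ is minimal. Every $z\in[x]$ therefore has a single block. ∎

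### 5.2 Embedding trees

For the rest of this section, $\Lambda$ is K45 or KD45, and $\Phi_0$ is the closure of a consistent formula $\varphi_0$. Restricting the labels of a path or tree to a smaller closed set again gives a path or tree.

**Lemma 5.2.** There is a closed $\Phi_1\supseteq\Phi_0$ with the following property. For every closed $\Phi\supseteq\Phi_1$ and every $\Phi$-tree, we can assign a maximal consistent set $\Gamma_x$ to each node $x$ so that

- $\Gamma_x$ agrees with $\ell(x)$ on $\Phi_0$, and
- $\chi\in\Gamma_x$ implies $\mathsf P\chi\in\Gamma_{xe}$ whenever $xe$ exists.

*Proof.* Let $\tau$ be a finite tree labelled by $\Phi_0$-types, with root label $a$ and immediate subtrees $\tau_1,\dots,\tau_k$. Define
$$\sigma(\tau)=a\wedge\bigwedge_j\mathsf F\sigma(\tau_j).$$
Call $\tau$ *bad* if $\sigma(\tau)$ is inconsistent.

By Kruskal's theorem [12], finite trees over a finite label set are well-quasi-ordered by the existence of a map preserving labels and the ancestor order. So there is a finite set $B$ of bad trees such that every bad tree receives such a map from a member of $B$. Let $\Phi_1$ be the closure of $\Phi_0\cup\{\sigma(\tau)\mid\tau\in B\}$.

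Let $T$ be a $\Phi$-tree. Let $T^n_x$ be its subtree at $x$, cut off at depth $n$, with labels restricted to $\Phi_0$. No $T^n_x$ is bad. Otherwise some $\tau\in B$ maps into it. By Lemma 4.2 and induction from the leaves of $\tau$, the $\Phi$-label at the image of each node contains $\sigma$ of the subtree at that node. So some label contains the inconsistent formula $\sigma(\tau)$, which is impossible.

We choose $\Gamma_x$ to contain $\sigma(T^n_x)$ for all $n$. At the root this is possible because these formulas are consistent and each implies the preceding ones. Suppose $\Gamma_x$ has been chosen. It contains all $\mathsf F\sigma(T^n_{xe})$, so $\mathsf P\chi\wedge\sigma(T^n_{xe})$ is consistent for every $\chi\in\Gamma_x$ and every $n$. Hence
$$\{\mathsf P\chi\mid\chi\in\Gamma_x\}\cup\{\sigma(T^n_{xe})\mid n\ge0\}$$
is consistent, and we extend it to $\Gamma_{xe}$. ∎

### 5.3 Recording experience

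A **view** is a set $A$ of $\Phi_1$-types. For an agent $i$, whose index we omit when it is clear, put
$$\kappa_A=\bigwedge_{t\in A}\neg K_i\neg t\ \wedge\bigwedge_{t\notin A}K_i\neg t,\qquad\rho_A=\kappa_A\wedge\bigvee A .$$
Each $\Gamma$ contains exactly one $\kappa_A$, and we call $A$ its $i$-view. It is the set of $\Phi_1$-types of the $R_i$-successors of $\Gamma$. By axioms 4 and 5, these successors have the same $i$-view as $\Gamma$. Consequently,
$$\vdash K_i\rho_A\leftrightarrow\kappa_A\vee K_i\bot .$$

Let $\theta_i$ be $\mathsf H$ applied to the conjunction of $\neg\kappa_\emptyset$ and the following formulas, for all views $A,A'$:

1. $\mathsf Y\kappa_A\wedge\neg\kappa_A\to\mathsf Y(\kappa_A\,\mathsf S\,\rho_A)$;
2. $\kappa_{A'}\wedge\mathsf Y\kappa_A\to K_i(\kappa_{A'}\,\mathsf S\,\kappa_A)$;
3. $\kappa_A\wedge\neg\mathsf Y\top\to K_i\mathsf H\kappa_A$.

We claim that $\vdash K_i\theta_i$. By (HC), $\vdash\mathsf PK_i\bot\to K_i\bot$, and K45 proves $K_i\neg K_i\bot$. So $\vdash K_i\mathsf H\neg K_i\bot$. By Lemmas 4.2 and 4.4, all instances of validities whose only modalities are $\mathsf Y$ and $\mathsf S$ are provable. Thus, under $\mathsf H\neg K_i\bot$, we may replace $K_i\rho_A$ by $\kappa_A$ in Boolean and past contexts. Instantiate (I1)–(I3) with the formulas $\rho_A,\rho_{A'}$, and make this replacement under the inner and the outer $K_i$. This proves the claim.

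We need two further kinds of closed sets. Let $\Phi^i$ be the closure of $\Phi_1$ together with all $K_i\neg t$, for $\Phi_1$-types $t$. A $\Phi^i$-type amounts to a pair $(t,A)$ with $t\wedge\kappa_A$ consistent. It is **$i$-correct** if $t\in A$. Let $\Phi_2$ be the closure of all the $\Phi^i$ and all the $\theta_i$. Views and correctness apply to $\Phi_2$-types by restriction.

Write $A\Rightarrow_iA'$ if $A\ne A'$ and $\theta_i\wedge\kappa_{A'}\wedge\mathsf Y\kappa_A$ is consistent. An **$i$-record** is a nonempty sequence $A_1\Rightarrow_i\dots\Rightarrow_iA_n$ such that $\theta_i\wedge\kappa_{A_1}\wedge\neg\mathsf Y\top$ is consistent. Its **view** is $A_n$. All entries of a record are nonempty.

For a word $v$ of $\Phi^i$- or $\Phi_2$-types, let $A_i(v)$ be its word of $i$-views. Let $\mathrm{ex}_i(v)$ be that word with repetitions removed. The *blocks* of $v$ are its maximal segments of constant $i$-view. A path $v$ is **$i$-credible** if $\mathrm{ex}_i(v)$ is an $i$-record, every block contains an $i$-correct letter, and the last letter is $i$-correct.

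For a word $u$ and a path $v$ of $\Phi_2$-types, define
$$u\sqsubseteq_iv\quad\text{if and only if}\quad v\text{ is }i\text{-credible and }A_i(u)\le A_i(v).$$
This relation is transitive.

**Lemma 5.3.**

(a) If $\Gamma R_i\Delta$, then every $\Phi_2$-path realized by $\Delta$ is $i$-credible. If moreover $\Gamma$ realizes a word $u$ of $\Phi_2$-types, then $\Delta$ realizes a path $v$ with $u\sqsubseteq_iv$.

(b) If $\kappa_{A'}\wedge\mathsf P\kappa_A$ is consistent and $A'\neq\emptyset$, then $A$ is the view of some $i$-record, and $A\Rightarrow_i^*A'$.

(c) Let $\beta$ be an $i$-record with view $A'$, and let $t\in A'$. Then some $i$-credible $\Phi^i$-path $v$ ends in $(t,A')$ and has $\mathrm{ex}_i(v)=\beta$.

*Proof.* (a) The last letter is correct and contains $\theta_i$. By Lemma 4.2, all letters contain $\theta_i$. The first letters of the blocks therefore witness that the sequence of views is a record. Clause 1, applied at the first letter of a block, gives a correct letter in the preceding block. The second assertion follows from Lemma 4.6, with $Q$ the relation of having the same $i$-view.

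(b) A set $\Gamma$ containing the formula realizes a two-letter word with views $A,A'$. Since $A'\ne\emptyset$, it has an $R_i$-successor. By (a), some record contains $A$ and ends in $A'$.

(c) We use induction on $\beta$. Choose $\Gamma$ containing $\theta_i\wedge\kappa_{A'}\wedge\neg\mathsf Y\top$ if $\beta$ has one entry. Otherwise choose it to contain $\theta_i\wedge\kappa_{A'}\wedge\mathsf Y\kappa_A$, where $A$ is the penultimate entry. Take an $R_i$-successor $\Delta$ containing $t$, and a $\Phi_2$-path $w$ realized by $\Delta$. By (a), $w$ is credible.

In the first case, clause 3 shows that $w$ has a single block. Its restriction to $\Phi^i$ is the required path.

In the second case, clause 2 shows that the last two blocks of $w$ have views $A$ and $A'$. Choose a correct letter in the penultimate block, with restriction $(t^-,A)$. By induction, there is a credible path ending in $(t^-,A)$ for the record $\beta$ without its last entry. Append to it the restrictions of the letters of $w$ that follow the chosen one. ∎

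### 5.4 The model

Order the $i$-records by the prefix relation, and add a greatest element $\infty$ with view $\emptyset$. An **$i$-annotation** of a $\Phi_0$-tree is an order-preserving map $\beta_i$ from its nodes into this set such that $\ell(x)\wedge\kappa_A$ is consistent, where $A$ is the view of $\beta_i(x)$.

Our model is the disjoint union of all $\Phi_0$-trees equipped with one annotation for each agent. The valuation is read off the labels.

For an $i$-record $\beta$, let $Z_i(\beta)$ consist of the nodes $y$ such that

- $\beta_i(y)=\beta$;
- $\ell(y)$ is the restriction of a type in the view of $\beta$;
- if $\beta=\beta'A$ with $\beta'$ nonempty, then some prefix of $y$ lies in $Z_i(\beta')$.

Put $Z_i(\infty)=\emptyset$ and
$$[x]_i=Z_i(\beta_i(x)).$$
By the first condition, the frame is introspective. By the third condition and the monotonicity of $\beta_i$, it has $\mathsf{PR_{hc}}$. It remains to show that the sets $Z_i(\beta)$ have enough members.

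An **$i$-guide** on a $\Phi_0$-tree assigns a view $A(x)$ to each node so that all formulas $\ell(x)\wedge\kappa_{A(x)}$ and $\kappa_{A(xe)}\wedge\mathsf P\kappa_{A(x)}$ are consistent. There are two sources of guides. The $i$-views of the labels of a $\Phi^i$- or $\Phi_2$-tree form an $i$-guide on its restriction to $\Phi_0$. The $j$-views of the sets $\Gamma_x$ in Lemma 5.2 form a $j$-guide, for every agent $j$.

**Lemma 5.4.** For every $i$-guide there is an $i$-annotation with the same views. For a given node $y$, we can in addition arrange either of the following.

(a) If the guide comes from a $\Phi^i$- or $\Phi_2$-tree in which $w(y)$ is $i$-credible, then $y\in Z_i(\mathrm{ex}_i(w(y)))$, whatever the annotations of the other agents.

(b) If the guide reads $A_i(u)$ along the prefixes of $y$, and $u\sqsubseteq_iv$, then $\beta_i(y)=\mathrm{ex}_i(v)$.

*Proof.* Give every node with empty view the value $\infty$. If the root has a nonempty view $A$, Lemma 5.3(b) with $A'=A$ provides a record for it. If $A(xe)\ne\emptyset$, the same lemma shows that $A(x)\neq\emptyset$ and that any record chosen for $x$ extends to one with view $A(xe)$. This constructs an annotation. It also extends any order-preserving choice, with the right views, already made on the prefixes of $y$.

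For (a), choose $\mathrm{ex}_i(w(x))$ at each $x\preceq y$. Induction over the blocks puts every prefix with a correct label, including $y$, into the corresponding set $Z_i$.

For (b), let $f$ witness $A_i(u)\le\mathrm{ex}_i(v)$. At the prefix of $y$ in position $k$, choose the initial part of $\mathrm{ex}_i(v)$ that ends in position $f(k)$. ∎

**Lemma 5.5.** Let $t$ belong to the view of an $i$-record $\beta$. Then some $y\in Z_i(\beta)$ is labelled by the restriction of $t$.

If $C\psi\in\Phi_0$ and $t$ contains $\neg K_j(\psi\wedge C\psi)$ for some $j\ne i$, then $y$ can be chosen so that a node whose label contains $\neg\psi$ is reachable from $y$ along the accessibility relations.

*Proof.* By Lemmas 5.3(c) and 4.5, there is a $\Phi^i$-tree $T$ with a node $y$ such that $\ell(y)$ contains $t$, the path $w(y)$ is $i$-credible, and $\mathrm{ex}_i(w(y))=\beta$. Annotate $T$ for $i$ by Lemma 5.4(a). Lemma 5.2 gives sets $\Gamma_x$, hence guides and annotations for the other agents. This proves the first assertion.

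For the second, let $u$ be the word of $\Phi_2$-types of the sets $\Gamma_x$ with $x\preceq y$. Then $\Gamma_y$ realizes $u$. Since $\Gamma_y$ agrees with $t$ on $\Phi_0$, it has an $R_j$-successor containing $\neg\psi$ or $\neg C\psi$. Lemma 5.3(a), followed if necessary by Lemma 4.7, yields a chain
$$u\sqsubseteq_{j_1}v_1\sqsubseteq_{j_2}\dots\sqsubseteq_{j_n}v_n$$
in which $j_1=j$ and the last letter of $v_n$ contains $\neg\psi$. By transitivity, we may assume that $j_k\ne j_{k+1}$.

Choose $\Phi_2$-trees $T_k$ with nodes $y_k$ such that $w(y_k)=v_k$. Using Lemma 5.4, annotate

- $T$ for agent $j_1$ so that $\beta_{j_1}(y)=\mathrm{ex}_{j_1}(v_1)$;
- $T_k$ for agent $j_k$ so that $y_k\in Z_{j_k}(\mathrm{ex}_{j_k}(v_k))$;
- $T_k$ for agent $j_{k+1}$, if $k<n$, so that $\beta_{j_{k+1}}(y_k)=\mathrm{ex}_{j_{k+1}}(v_{k+1})$.

Since $j_1\ne i$ and $j_k\ne j_{k+1}$, no annotation is prescribed twice. Choose the remaining ones from the guides. Then $y\sim_{j_1}y_1\sim_{j_2}\dots\sim_{j_n}y_n$. ∎

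*Proof of Theorem 4.1 for K45 and KD45.* We show that a formula of $\Phi_0$ holds at $x$ exactly when $\ell(x)$ contains it. By Lemma 4.2, only $K_i$ and $C$ need attention.

Let $A$ be the view of $\beta_i(x)$. Since $\ell(x)\wedge\kappa_A$ is consistent, $\ell(x)$ contains $K_i\psi$ exactly when all members of $A$ contain $\psi$. By Lemma 5.5, the labels in $[x]_i$ are exactly the restrictions of the members of $A$. This settles $K_i$. With (A6), it also shows that $C\psi$ holds wherever the label contains it.

Suppose that $\ell(x)$ contains $\neg C\psi$. Choose $i$ such that it contains $\neg K_i(\psi\wedge C\psi)$, and let $A$ be the view of $\beta_i(x)$. We claim that some $t\in A$ contains $\neg\psi$, or contains $\neg K_j(\psi\wedge C\psi)$ for some $j\ne i$.

Otherwise, put $\chi=\rho_A\vee C\psi$. Using $\vdash\kappa_A\to K_i\rho_A$ for agent $i$ and the assumption for the others, we get $\vdash\chi\to\bigwedge_jK_j(\psi\wedge\chi)$. So $\vdash\rho_A\to C\psi$ by (A6), and hence $\vdash\kappa_A\to K_i(\psi\wedge C\psi)$. This contradicts the consistency of $\ell(x)\wedge\kappa_A$.

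The claim and Lemma 5.5 show that $C\psi$ fails at $x$.

For KD45, the formula $\kappa_\emptyset$ is inconsistent. So $\infty$ is never used, and the frame is serial by Lemma 5.5. Finally, Lemmas 4.4 and 4.5 give a $\Phi_2$-tree with a label containing $\varphi_0$, and Lemma 5.4 annotates it for all agents. ∎

**Remark 5.6.** If we add the axiom $\Diamond\top$, no $\Phi$-tree has a leaf. The same proofs then give completeness for forests without leaves. With a single event, these are systems of infinite runs with the linear-time "next" and "until" of [7, 9].

## 6 Contrasting the notions

Throughout this section, $m\ge2$. We use one encoding of computations, which is exact under the stronger recall conditions and admits errors under $\mathsf{PR_{hc}}$.

### 6.1 Encoding computations

A **diagram** is a finite directed graph with the following data:

- a start vertex $\triangleright$ without incoming edges;
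- a set $\mathit{Fin}$ of vertices without outgoing edges, and a subset $\mathit{Acc}\subseteq\mathit{Fin}$;
- a vertex $s\in\mathit{Fin}$ whose only predecessor is $\triangleright$;
- maps $\mathrm{in}$ and $\mathrm{out}$ from the vertices to a finite alphabet, each taking the value $\triangleright$ exactly at $\triangleright$.

A **run** is a walk from $\triangleright$ to $\mathit{Fin}$. Consider an infinite sequence of runs $r_0={\triangleright}s,\ r_1,\ r_2,\dots$ It is an **exact chain** if $\mathrm{out}(r_n)\approx\mathrm{in}(r_{n+1})$ for all $n$. It is a **faulty chain** if $\mathrm{out}(r_n)\le\mathrm{in}(r_{n+1})$ for all $n$ and infinitely many runs end in $\mathit{Acc}$.

**Lemma 6.1.** Existence of an exact chain is $\Sigma^1_1$-hard. Existence of a faulty chain is $\Pi^0_1$-hard.

*Proof.* Consider nondeterministic counter automata with increments, decrements and zero tests, started with all counters zero. Call an infinite computation *accepting* if it visits accepting locations infinitely often. Existence of an accepting computation is $\Sigma^1_1$-complete. If counters may spontaneously increase at any time, it is $\Pi^0_1$-complete. Both statements are in [4, Theorem 2.9]; the second builds on [17].

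Take a finite transducer whose transitions read at most one letter and write at most one letter, together with a start letter $b_0$. Make its states and transitions into vertices. Draw edges from $\triangleright$ to the initial state, from each state to its outgoing transitions, and from each transition to its target. Also draw an edge from each final state to a new copy of it in $\mathit{Fin}$.

On transitions, let $\mathrm{in}$ and $\mathrm{out}$ give the letter read and the letter written, or $\#$ if there is none. On states and their copies, let both give $\#$. Up to $\approx$, the input and output of a run are then the codes ${\triangleright}\#w_1\#\cdots w_k\#$ of the words read and written. On these codes, $\le$ is the subword order of the coded words.

Add the vertex $s$, with a new output letter $*$ and an input letter used nowhere else. Add one separate run with input ${\triangleright}{*}{*}{*}$ and output ${\triangleright}\#b_0\#$. In either kind of chain, this run must be $r_1$, and all later runs must come from the transducer.

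Write configurations of a counter automaton as words $q\,a_1^{n_1}\cdots a_k^{n_k}$. A transducer can compute the error-free step relation and record in its final state whether the step enters an accepting location. Use this to define $\mathit{Acc}$, and let $b_0$ be the initial location. One configuration is a subword of another exactly when the locations agree and the counters are no larger. So faulty chains correspond to accepting computations with increases.

For exact chains, append a countdown $z^n$ to each configuration. An accepting step sets $n$ arbitrarily. Any other step requires $n>0$ and decreases it by one. A new start letter $b_0$ is transduced to the initial configuration with any countdown. An exact chain now exists if and only if there is an error-free accepting computation. ∎

Given a diagram, represent its vertices $d$ by mutually exclusive and exhaustive Boolean formulas, and sets of vertices by disjunctions. With one more atom $c$, define the **colours** $c_1=c$ and $c_2=\neg c$.

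For $i\in\{1,2\}$, the **$i$-observation** at a history labelled $d$ is $\mathrm{out}(d)$ if its colour is $c_i$, and $\mathrm{in}(d)$ otherwise. Let $\mathit{obs}_i^o$ be the Boolean formula saying that this observation is $o$. Let $\psi$ be the conjunction, for $i\in\{1,2\}$ and all $d$ and $o$, of:

- (D1) $d\wedge c_i\to\Box\big(c_i\wedge\bigvee\{d'\mid(d,d')\text{ is an edge}\}\big)$;
- (D2) $\mathit{obs}_i^o\to K_i\,\mathit{obs}_i^o$;
- (D3) $\mathit{Fin}\wedge c_i\to L_i(\mathit{Fin}\wedge\neg c_i)$.

We write $C^+\chi$ for $\chi\wedge C\chi$, and we fix an event $e$.

A chain gives rise to a labelled forest. For each $n$, take one branch of $e$-steps labelled by $r_n$, with colour $c_1$ if $n$ is even and $c_2$ if $n$ is odd. We call this the **forest of the chain**.

### 6.2 Exact alignment

**Theorem 6.2.** For $m\ge2$, validity is $\Pi^1_1$-complete in the following cases:

(a) for each of $\mathcal L_{\rm next}$, $\mathcal L_{\rm fut}$ and $\mathcal L$, on any basic class with $\mathsf{PR^\ell_{hc}}$, and in particular on S5 frames with perfect recall;

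(b) for $\mathcal L$, on any symmetric basic class with $\mathsf{PR_{hc}}$, and on any basic class with $\mathsf{PR_{ee}}$.

*Proof.* A satisfiable formula has a countable model in the same class: retain countably many whole protocols, closed under witnesses for the subformulas and for seriality. This preserves each recall condition. Hence satisfiability is in $\Sigma^1_1$.

For hardness, put $\psi'=\psi\wedge({\triangleright}\leftrightarrow\neg\mathsf Y\top)\wedge L_1\top\wedge L_2\top$ and
$$\varphi_a={\triangleright}\wedge c_1\wedge C^+\psi\wedge\langle e\rangle(s\wedge C^+\psi),\qquad\varphi_b={\triangleright}\wedge c_1\wedge\langle e\rangle(s\wedge C^+\mathsf H\psi').$$
We show that each is satisfiable in the respective classes exactly when there is an exact chain.

Given an exact chain, take its forest. For $i=1,2$, relate two histories if their words of $i$-observations are $\approx$-equivalent. For any further agents, use the identity. This is an S5 frame, so it belongs to every basic class.

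It also has perfect recall. Let $he\sim_ih'$ with $i\in\{1,2\}$. If the observation does not change from $h$ to $he$, then $h\sim_ih'$. Otherwise $h'$ has a predecessor $h''$. We then have $h\sim_ih''$ if the observation changes from $h''$ to $h'$, and $he\sim_ih''$ if it does not.

The formula $\psi'$ holds everywhere, with (D3) witnessed by the end of the next branch. So $\varphi_a$ and $\varphi_b$ hold at the first root.

Conversely, let $\varphi_a$ hold in a frame with $\mathsf{PR^\ell_{hc}}$. Call a segment *good* if it spells a run, has constant colour, and satisfies $C^+\psi$ throughout. The formula provides a good segment spelling ${\triangleright}s$.

Let $[x,h]$ be good, with run $r$ and colour $c_i$. By (D3), $h\sim_ih'$ for some $h'$ satisfying $\mathit{Fin}\wedge\neg c_i$. Apply Lemma 3.2(b). Every point of $[x',h']$ is accessible from a point of $[x,h]$, and so satisfies $C^+\psi$. By (D2), paired points have the same $i$-observation. In particular, $x'$ is labelled $\triangleright$. By (D1), $[x',h']$ is good and has the other colour. Its run $r'$ satisfies $\mathrm{out}(r)\approx\mathrm{in}(r')$. Iterating gives an exact chain.

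Now let $\varphi_b$ hold. Repeated use of (D3) gives histories $h_0,h_1,\dots$ of alternating colours that satisfy $\mathit{Fin}\wedge C^+\mathsf H\psi'$, with $h_n\sim_ih_{n+1}$ when $h_n$ has colour $c_i$. The entire past of $h_n$ spells a run $r_n$ in one colour, and $r_0={\triangleright}s$.

Under symmetry and $\mathsf{PR_{hc}}$, Lemma 3.2(a) applies in both directions. With (D2), it gives $\mathrm{out}(r_n)\le\mathrm{in}(r_{n+1})\le\mathrm{out}(r_n)$.

Under $\mathsf{PR_{ee}}$, note that the $i$-information sets along these histories are nonempty. By (D2), they determine the $i$-observations. So equivalent experiences give $\mathrm{out}(r_n)\approx\mathrm{in}(r_{n+1})$.

In both cases we obtain an exact chain. ∎

The formula $\varphi_a$ nests next-step operators only two deep. It is the recall condition that spreads $C^+\psi$ over segments of unbounded length. The argument also applies to the infinite runs of [9]: add a padding vertex, with a new observation, that follows the final vertices and itself.

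### 6.3 Faulty alignment

**Theorem 6.3.** Let $m\ge2$, and let $\Lambda$ be one of the eight logics of Theorem 4.1. Validity on $\Lambda$ frames with $\mathsf{PR_{hc}}$ is $\Sigma^0_1$-complete, both for $\mathcal L_{\rm fut}$ and for $\mathcal L$.

*Proof.* The upper bound follows from Theorem 4.1. Let $\psi''$ be the conjunction of $\psi$ and, for $i\in\{1,2\}$ and all $d$:

- (D4) $d\wedge c_i\to K_i(c_i\to d)\wedge\bigwedge_{j\ne i}K_j(c_i\wedge d)$;
- (D5) $\mathit{Fin}\to\bigwedge_jK_j\mathit{Fin}\wedge\neg C\neg\mathit{Acc}$.

We show that ${\triangleright}\wedge c_1\wedge\langle e\rangle s\wedge C^+\mathsf G\psi''$ is satisfiable exactly when there is a faulty chain.

Given a faulty chain, take its forest, and let $f_n$ witness $\mathrm{out}(r_n)\le\mathrm{in}(r_{n+1})$. If $g$ lies on branch $n$ and has colour $c_i$, put $[g]_i=\{f_n(g)\}$ and $[g]_j=\{g\}$ for $j\ne i$. Since $f_n(g)$ has the other colour, agent $i$ sees only that history there. So this is a KD45 frame. Adding all loops makes it an S4 frame. Both frames have $\mathsf{PR_{hc}}$, because the $f_n$ are nondecreasing, and both satisfy $\psi''$ everywhere. Each of the eight classes contains one of them.

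Conversely, suppose the formula holds in a frame with $\mathsf{PR_{hc}}$. Now call $[x,h]$ *good* if $x$ satisfies ${\triangleright}\wedge C^+\mathsf G\psi''$ and $h$ satisfies $\mathit{Fin}$. Such a segment spells a run $r$ in one colour $c_i$.

Let $h\sim_jh'$, and take $f$ from Lemma 3.2(a). The history $f(x)$ is labelled $\triangleright$, by (D2) if $j=i$ and by (D4) otherwise. With (D5), this makes $[f(x),h']$ good. Let $r'$ be its run. If its colour is $c_i$, then (D4) gives $r\le r'$. Otherwise (D4) forces $j=i$, and (D2) gives $\mathrm{out}(r)\le\mathrm{in}(r')$.

Start at the segment spelling ${\triangleright}s$. Alternately take a step supplied by (D3) and a finite sequence of steps to $\mathit{Acc}$ supplied by (D5). This gives a sequence of good segments with infinitely many colour changes and infinitely many runs ending in $\mathit{Acc}$.

Keep the last run of each maximal stretch of constant colour. Within a stretch, the runs increase under $\le$. So their inputs increase and their last vertex stays fixed. The retained runs therefore form a faulty chain. ∎

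### 6.4 Epistemic experience without past operators

A believer with $\mathsf{PR_{ee}}$ need never have considered possible the prefixes of the histories now believed possible. Those prefixes can thus be hidden from a language without past operators.

**Proposition 6.4.** For $\Lambda\in\{\mathrm{K45},\mathrm{KD45}\}$, the same $\mathcal L_{\rm fut}$-formulas are valid on $\Lambda$ frames with $\mathsf{PR_{ee}}$ as on all $\Lambda$ frames. This set is decidable in exponential time.

*Proof.* Given a $\Lambda$ model $M$, we build a new one in rounds. Its nodes are *fillers* and *copies*, and each copy $x$ has an origin $o(x)$ in $M$, whose valuation it inherits. Start with a copy of any one protocol of $M$.

In each round, treat all pairs $(x,i)$ such that $x$ is a copy, $[x]_i$ is undefined, and the $i$-information sets of the proper prefixes of $x$ are defined. For each $w\in[o(x)]_i$, add a new protocol. It consists of a stem of fillers, one for each proper prefix of $x$, followed by a copy of the subtree of $M$ at $w$. Let $x_w$ be the copy of $w$, and put
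$$[x]_i=[x_w]_i=\{x_{w'}\mid w'\in[o(x)]_i\}.$$
Give each filler the $i$-information set of the corresponding prefix of $x$. For the other agents, let each filler see only itself.

Inductively, related histories have identical experiences. So the resulting frame is introspective and has $\mathsf{PR_{ee}}$, and it is serial if $M$ is. The copies are closed under events and accessibility. Since $[w]_i=[o(x)]_i$ above, $o$ is a bounded morphism on the copies for all these relations. It therefore preserves $\mathcal L_{\rm fut}$-formulas.

Without a recall condition, the standard elimination procedure applies (cf. [1, 8]). Take the exponentially many truth assignments to the closure, omitting $\mathsf Y\top$, that respect the Boolean connectives and the equivalences in (A3) and (A6). Let $b$ be an $e$-successor of $a$ if each $\langle e\rangle\chi$ has the same value in $a$ as $\chi$ has in $b$. Let $b$ be $i$-accessible from $a$ if they agree on all $K_i$-formulas and $b$ makes $\chi$ true whenever $a$ makes $K_i\chi$ true. This relation is introspective.

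Repeatedly delete assignments that lack a witness for an $\langle e\rangle$-, $\mathsf U$-, $\neg K_i$- or $\neg C$-formula, or that lack an accessible assignment required by D. Assignments realized in a model survive. Conversely, the survivors label trees as in Lemma 4.5, and relating nodes according to their labels gives a $\Lambda$ model. ∎

### 6.5 Finite frames

The frames in [18] have finitely many histories. Theorem 4.1 cannot be extended to that convention.

**Proposition 6.5.** When restricted to finite frames, each validity problem in Theorems 6.2 and 6.3 is $\Pi^0_1$-complete.

*Proof.* Finite countermodels can be enumerated, which gives the upper bound.

In the reductions above, a finite model yields a chain with finitely many distinct runs. Conversely, an ultimately periodic chain yields a finite model: choose an even period and identify the repeated branches.

We use a budget construction in the style of Mayr [15]. Given a deterministic two-counter machine $N$, build an automaton with a third counter, the budget. It first loads an arbitrary budget. It then simulates $N$, paying for each increment from the budget and refunding each decrement. If $N$ halts, it moves both counters back into the budget, visits an accepting location, and restarts the simulation.

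If $N$ halts, there is an ultimately periodic, error-free accepting computation. It gives ultimately periodic chains in both constructions of Lemma 6.1.

Conversely, consider an accepting computation with finitely many configurations, possibly with errors. Measured between simulated instructions, the sum of the counters never falls, and every error raises it. So the errors eventually stop. A later reset and the round following it then give a true halting computation of $N$. Thus finite satisfiability is $\Sigma^0_1$-hard. ∎

## 7 Conclusions

Common knowledge, unbounded time and history consistency have a finite proof system for S4 knowledge, KD45 belief and six weaker logics, provided infinite frames are allowed. History consistency lets an accessible history contain stages that correspond to nothing in the actual one. This tolerance makes pasts well-quasi-ordered, so the invariants needed for common knowledge can be written as formulas. Symmetry removes the tolerance by requiring embeddings in both directions, and the local condition removes it by forbidding gaps.

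The choice among Witzel's notions therefore has computational consequences. For two KD45 agents and the language $\mathcal L_{\rm fut}$, recall of experience gives a decidable logic. History consistency gives an undecidable but recursively enumerable one, and its local version gives a $\Pi^1_1$-complete one.

We have not treated $\mathsf{PR_{hc}}$ on K5 and KD5, the two remaining basic classes, or frames required to have a single root. Our invariants also use past operators. The future fragments of the eight logics are recursively enumerable, but we leave open whether they have finite axiomatizations in their own language.
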